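# Saturation of the Learning Rate of $\ell_p$-MKL and its Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2011a) showed that the learning rate of $\ell_p$-MKL grows polynomially in the number $M$ of kernels, and that this is minimax optimal when the kernels act on $M$ independent inputs. We determine how far the rate improves when all the kernels are smooth on one input space of fixed dimension. The growth then stops at an explicit number of kernels. For $\ell_1$-MKL the rate stays polynomially faster than $n^{-1/2}$ even when $\log M$ is a power of $n$, with no sparsity or incoherence assumption. For $p>1$ we find the range of $p$ in which saturation occurs and the exact effect of correlation between the kernels. These rates come with matching lower bounds. We also construct dense problems on which a larger $p$ beats a smaller one by a power of $M$, however the smaller one is tuned.

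## 1 Introduction

Multiple Kernel Learning (MKL), introduced by Lanckriet et al. (2004), fits a sum of functions from $M$ reproducing kernel Hilbert spaces (RKHSs). In $\ell_p$-MKL the RKHS norms of the summands are controlled through their $\ell_p$-norm. Experiments often favor $p>1$ (Kloft et al., 2011).

On the $\ell_p$-mixed-norm ball of radius $R$, Cortes et al. (2010) obtained the global rate $RM^{1-1/p}/\sqrt n$, with an extra factor $\sqrt{\log M}$ at $p=1$. Using localization, Suzuki (2011a) obtained
$$
\Delta_{\rm loc}=n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}} \tag{1}
$$
for incoherent kernels whose eigenvalues decay like $l^{-1/s}$, up to remainders such as $M\log(M)/n$. Kloft and Blanchard (2012) gave a parallel result for uncorrelated kernels. For $R=p=1$, the rate (1) loses its advantage over the global one at $M=\sqrt n$. Suzuki asked whether the dependence on large $M$ can be tightened, and why $p>1$ works well although (1) never favors it.

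The lower bound matching (1) uses an input space whose dimension grows with $M$. However, the examples offered for the assumptions of that paper are smooth kernels on a ball in $\mathbb R^d$. On a fixed domain, a new kernel cannot always bring new low-frequency directions. We measure this by a second exponent $t\ge s$, which describes how well one subspace approximates all the RKHSs at once. For smoothness $\alpha$ in dimension $d$, it is $t=d/(2\alpha)$.

In this paper, we derive the minimax rate in terms of both exponents. For example, let the kernels be incoherent, $1<p\le2$ and $t<1$. Then the minimax rate is (1) with $M$ replaced by
$$
M\wedge M_*,\qquad M_*=(nR^2)^{\frac{t-s}{1+s+2(t-s)/p}}, \tag{2}
$$
and $\ell_p$-MKL attains it. For $p=1$ the same holds for every $t$ and without incoherence, until $\log M$ reaches a power of $n$. If $t=s$, the whole factor involving $M$ disappears from (1).

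For $p>1$, the minimax rate saturates when $\frac1p+\frac1{2t}>1$. When $\frac1p+\frac1{2t}<1$, no polynomial rate holds uniformly in $M$. Saturation also reverses the preference for $p=1$, and we confirm this by a lower bound for the estimator itself.

## 2 Preliminary

### 2.1 Problem Formulation

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\Pi$ and $y_i=f^*(x_i)+\epsilon_i$. Given RKHSs $\mathcal H_m$ with kernels $k_m$, let
$$
\mathcal H_{\ell_p}(R)=\Big\{\sum_{m=1}^Mf_m:\ \big\|(\|f_m\|_{\mathcal H_m})_m\big\|_{\ell_p}\le R\Big\},\qquad 1\le p\le\infty .
$$
We use the constrained form of $\ell_p$-MKL,
$$
\hat f\in\mathop{\rm argmin}_{f\in\mathcal H_{\ell_p}(R)}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2. \tag{3}
$$
Every solution of the penalized form solves (3) for some radius. As in Steinwart et al. (2009), we clip the output to $[-B,B]$ and denote the result by $\check f$. For $p=1$ and $B=R$, clipping has no effect.

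### 2.2 Notations and Assumptions

We write $\|\cdot\|$ for the $L_2(\Pi)$-norm and $\Pi_n$ for the empirical distribution, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. The eigenvalues and eigenfunctions of $k_m$ in $L_2(\Pi)$ are $\mu_{l,m}$ and $\phi_{l,m}$.

**Assumption 1 (Basic Assumptions).**

(A1) $f^*\in\mathcal H_{\ell_p}(R)$ with $R\ge1$, and $\|f^*\|_\infty\le B$. Given the input, the noise is either $N(0,\sigma^2)$ or centered and bounded by $\sigma$.

(A2) Each $\mathcal H_m$ is separable and $\sup_xk_m(x,x)\le1$.

**Assumption 2 (Spectral Assumption).** For some $0<s<1$,

(A3) $\mu_{l,m}\le C_1l^{-1/s}$ for all $l,m$.

**Assumption 3 (Incoherence Assumption).** For some $0\le\kappa\le1$,

(A4) $\|\sum_mf_m\|^2\ge\kappa\sum_m\|f_m\|^2$ for all $f_m\in\mathcal H_m$.

The value $\kappa=0$ imposes nothing, and $\kappa$ may depend on $n$ and $M$.

**Assumption 4 (Embedded Assumption).**

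(A5) $\|f\|_\infty\le C_1\|f\|^{1-s}\|f\|_{\mathcal H_m}^s$ for all $m$ and $f\in\mathcal H_m$.

Suzuki (2011a) prints (A5) with the exponents interchanged. The form above is the one used in his proof and in Suzuki and Sugiyama (2013). The next assumption is the new ingredient.

**Assumption 5 (Common Smoothness Assumption).** For some $t\ge s$ and every integer $j\ge1$, there are a function space $V_j$ of dimension less than $j$ and linear maps $Q_{m,j}:\mathcal H_m\to V_j$ such that, whenever $\|f\|_{\mathcal H_m}\le1$,

(A6) $\|f-Q_{m,j}f\|\le C_1j^{-\frac1{2t}}$ and $\|f-Q_{m,j}f\|_\infty\le C_1j^{-\frac{1-s}{2t}}$.

Projecting on eigenfunctions, we see that (A3) and (A5) imply, up to the constant,
$$
\text{each single }\mathcal H_m\text{ satisfies (A6) with }t=s. \tag{4}
$$
The content of (A6) is that $V_j$ is shared. Here are two examples, with $\Pi$ uniform on $[0,1]^d$ and $\alpha$ a positive integer.

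- **A common Sobolev space.** Suppose all the unit balls lie in a fixed ball of $W^{\alpha,2}([0,1]^d)$, where $\alpha>d/2$. Then (A3), (A5) and (A6) hold with $s=t=d/(2\alpha)$.
- **Ridge kernels.** Let $\mathcal H_m=\{u(\theta_m\cdot x):u\in W^{\alpha,2}(\mathbb R)\}$ for unit vectors $\theta_m$, normalized so that (A2) holds. Piecewise polynomial projection with mesh $h$ has error $O(h^\alpha)$ in $L_2$ and $O(h^{\alpha-1/2})$ in $L_\infty$. Applied in the variable $\theta_m\cdot x$, it gives (4) with $s=1/(2\alpha)$. Applied on the cube, it gives (A6) with $t=d/(2\alpha)$.

Table 1 lists the quantities that appear in the rates. The constants $c,C$ may change from line to line. They depend only on $p,s,t,C_1,B,\sigma$, and in the constructions on $d$.

*Table 1: Summary of the notation.*

| Symbol | Meaning |
|---|---|
| $s$ | Complexity of one RKHS; see (A3). |
| $t$ | Joint complexity of the RKHSs; see (A6). |
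| $\beta$ | $2-2/p$. |
| $K$ | $\kappa^{-t}\in[1,\infty]$, with the convention $K^0=1$. |
| $\eta(\gamma)$ | $1-\gamma t-s(1-\gamma)_+$, nonincreasing in $\gamma\in[0,2]$. |

## 3 Convergence Rate of $\ell_p$-MKL

Define
$$
\Delta(\gamma)=\frac1n\big(nR^2M^{\beta-\gamma}K^\gamma\big)^{\frac t{2t+\eta(\gamma)}},\qquad
\Delta_{\log}=\frac1n\big(nR^2\log M\big)^{\frac t{2t+1}},
$$
$$
\Delta^*=\min\{\Delta_{\rm loc},\ \Delta(0),\ \Delta(\beta\wedge1),\ \Delta(\beta)\}.
$$
Note that $\Delta(0)$ does not depend on $\kappa$, and $\Delta(\beta)$ does not depend on $M$.

**Theorem 1.** *Suppose (A1)–(A6) hold.*

*(i) Let $p>1$. If $\kappa=0$ or $\eta(\beta)>0$, then $\mathrm E\|\check f-f^*\|^2\le C\Delta^*$.*

*(ii) Let $p=1$ and $\log M\le\sqrt n$. Then*
$$
\mathrm E\|\check f-f^*\|^2\le C\min\{\Delta_{\rm loc},\ \Delta(0)+\Delta_{\log}\}. \tag{5}
$$
*In (ii), assumptions (A3)–(A5) may be replaced by (4).*

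The proof is in Appendix A. The condition $\eta(\beta)>0$ holds for $p$ near $1$ whatever $t$ is. It holds for all $p\le2$ if $t<1$, and for all $p$ if $t<1/2$. For $p\le2$ and $\kappa$ bounded below, $\Delta^*$ has the order of (1) after the substitution (2).

For $p=1$, the bound (5) is of order $\Delta^*$ as long as $\log M\le(nR^2)^{s/(2t+1-s)}$. Thus for $R=1$ the rate stays at
$$
n^{-\frac12-\frac{1-s}{2(2t+1-s)}}\qquad\text{throughout}\qquad n^{\frac{t-s}{2t+1-s}}\le M\le\exp\big(n^{\frac s{2t+1-s}}\big).
$$

To see the roles of $p$ and $\kappa$, let $t=s$ and $1<p\le2$. Then
$$
\Delta^*=n^{-\frac1{1+s}}\Big(R\,(M\wedge\kappa^{-s})^{1-\frac1p}\Big)^{\frac{2s}{1+s}},
$$
so the effective number of kernels is $M\wedge\kappa^{-s}$. With $\kappa$ bounded below, the two extreme truths behave as follows.

- **Sparse truth, with norms $(1,0,\dots,0)$.** Here $R=1$, and the rate is the single-kernel rate $n^{-1/(1+s)}$.
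- **Dense truth, with norms $(1,\dots,1)$.** Here $R=M^{1/p}$, and the rate is $n^{-\frac1{1+s}}M^{\frac{2s}{p(1+s)}}$. This decreases in $p$, whereas (1) gives $Mn^{-\frac1{1+s}}$ for every $p$.

### 3.1 Comparison with existing bounds

The global rate of Cortes et al. (2010) can be written as $n^{-1}(nR^2M^\beta)^{1/2}$. The term $\Delta(0)$ lowers the exponent $1/2$ to $t/(2t+1-s)$. Bounds based on the pseudo-dimension (Srebro and Ben-David, 2006) can be free of $M$, but they are of order $n^{-1/2}$. The fast rates of Koltchinskii and Yuan (2010) and Suzuki and Sugiyama (2013) allow very large $M$, but concern sparse truths under restricted-eigenvalue type conditions.

Common smoothness can also be used by embedding the whole class in one smoothness ball, as in Wu et al. (2007). For $R=p=1$ the minimax rate of that ball is $n^{-1/(1+t)}$, which is polynomially slower than $\Delta(0)$ whenever $t>s$. Kloft and Blanchard (2012) bound the local Rademacher complexity in terms of all the spectra, but do not use the joint restriction that a common domain places on them (Lemma 6).

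The closest results outside MKL concern convex hulls of single functions. The entropy of such hulls was bounded by Carl (1985), and Dalalyan et al. (2017) improved Lasso bounds by projecting out a subspace near all the columns. We use the same projection idea for whole RKHSs.

For ridge kernels, our saturated exponent agrees with the one known for shallow networks with activation $\max(0,\cdot)^{\alpha-1}$ (Siegel and Xu, 2024; Parhi and Nowak, 2023). Those results use the parametrization of the dictionary. Theorem 1 requires none, and also gives the dependence on $M$, $p$ and $\kappa$.

## 4 Lower bound of learning rate

In this section the noise is $N(0,\sigma^2)$. Define
$$
\mathfrak M=\sup_{\Pi,\,k_1,\dots,k_M}\ \inf_{\tilde f}\ \sup_{f^*\in\mathcal H_{\ell_p}(R),\ \|f^*\|_\infty\le B}\mathrm E\|\tilde f-f^*\|^2 .
$$
The outer supremum runs over families satisfying (A2)–(A6) with $C_1=2$. The estimator $\tilde f$ may depend on $\Pi$ and on the kernels.

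**Theorem 2.** *For all $n,M,R\ge1$, $1\le p\le\infty$ and $0\le\kappa\le1$,*
$$
\mathfrak M\ge c\min\{\Delta^*,\ 1/\log(en)\}.
$$
*If $p=1$, $\kappa=0$ and $\log M\le\sqrt n\wedge(nR^2)^{t/(1+t)}$, then $\Delta^*$ may be replaced by the minimum in (5). The families can be taken on a torus of any dimension $d$, with all unit balls inside one Sobolev ball of order $d/(2t)$.*

Thus, in these ranges, Theorem 1 is sharp up to a constant whenever the rate is below $1/\log(en)$. The next theorem shows where saturation ends.

**Theorem 3.** *Let $p>1$, $R\ge1$ and $0<\kappa\le1/2$.*

*(i) If $\beta t<1$ and $\eta(\beta)\ne0$, then $c\min\{\Delta_\infty,1/\log(en)\}\le\sup_M\mathfrak M\le C\Delta_\infty$, where*
$$
n\Delta_\infty=\begin{cases}(nR^2K^\beta)^{t/(2t+\eta(\beta))}&(\eta(\beta)>0),\\ (nR^2K^\beta)^{s/(2s+\eta(\beta))}&(\eta(\beta)<0).\end{cases}
$$
*(ii) If $\beta t>1$, then $\sup_M\mathfrak M\ge c/\log(en)$.*

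The families in these two theorems are built for the purpose. For $p=1$, the transition at $M_*$ is already exact for ridge kernels.

**Theorem 4.** *Consider ridge kernels with $d\ge2$ and $|\theta_m\pm\theta_{m'}|\ge c_0M^{-1/(d-1)}$ for $m\ne m'$. If $\log M\le n^{1/(2d+2\alpha-1)}$, then the minimax risk on $\mathcal H_{\ell_1}(1)$ is of order*
$$
\min\Big\{M^{\frac{2\alpha-1}{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}},\ n^{-\frac{d+2\alpha-1}{2d+2\alpha-1}}\Big\},
$$
*with constants depending also on $c_0$, and $\ell_1$-MKL attains it.*

Finally, the advantage of a larger $p$ for dense truths is a property of the estimators, and not only of their bounds.

**Theorem 5.** *Let $1\le p<p'\le2$ and $2\le M\le n^{s(1-s)/2}$. For large $n$ there are kernels satisfying (A2)–(A6) with $t=s$ and $\kappa=1$, and a truth with $\max_m\|f_m^*\|_{\mathcal H_m}\le1$ and $\|f^*\|_\infty\le B$, with the following two properties.*

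*(i) With probability tending to one, $\ell_p$-MKL satisfies $\|\hat f-f^*\|^2\ge c\,n^{-\frac1{1+s}}M^{\frac{2s}{p(1+s)}}$ simultaneously for all radii.*

*(ii) The squared error of $\ell_{p'}$-MKL with radius $M^{1/p'}$ is $O_P\big(n^{-\frac1{1+s}}M^{\frac{2s}{p'(1+s)}}\big)$.*

The kernels in this example have unequal ranks. Suzuki (2011b) proposed unequal complexity as the reason for the success of dense regularization, by comparing upper bounds. Theorem 5 gives a separation that no tuning can remove.

The proofs are in Appendices B and C.

## 5 Conclusion and Discussion

On a domain of fixed dimension, the polynomial factor in (1) is necessary only up to a critical number of kernels. We have identified that number and the rates beyond it. In the range of Theorem 1, no term $M\log(M)/n$ is needed, and $p>1$ can be strictly preferable.

Our upper bounds assume a known radius and a bounded truth; the latter is automatic for $p=1$ and fixed $R$. We have not treated the critical cases $\eta(\beta)=0$ and $\beta t=1$. For $\eta(\beta)<0$ and $\kappa>0$ we have results only for the supremum over $M$, and our estimator there uses $\Pi$. Whether $\ell_p$-MKL itself is optimal in that range remains open.

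## Appendix A. Proof of Theorem 1

We first show that a common domain limits the total spectrum of incoherent kernels. Let $N_m(u)=\#\{l:\mu_{l,m}>u\}$.

**Lemma 6.** *Under (A4) with $\kappa>0$ and (A6), $\sum_mN_m(u)\le CKu^{-t}$ for all $u>0$.*

**Proof.** Suppose $N\ge1$ pairs $(l,m)$ have $\mu_{l,m}>u$. Let $T:\mathbb R^N\to L_2(\Pi)$ have the corresponding functions $\sqrt{\mu_{l,m}}\phi_{l,m}$ as columns. By (A4), $\|Tz\|^2\ge\kappa u|z|^2$.

Let $P$ be the orthogonal projection on $V_j$ with $j=\lceil N/2\rceil$. The null space of $PT$ has dimension at least $N/2$, so $\|(I-P)T\|_{\rm HS}^2\ge\kappa uN/2$. Each column has unit RKHS norm, so (A6) gives $\|(I-P)T\|_{\rm HS}^2\le NC_1^2j^{-1/t}$. Hence $N\le2j\le C(\kappa u)^{-t}$. ∎

Put $\mathcal F=\mathcal H_{\ell_p}(R)$. Let $\zeta_i$ be independent standard Gaussians, and for a function class $\mathcal G$ let
$$
\hat w(\mathcal G)=\mathrm E_\zeta\sup_{h\in\mathcal G}\sqrt n\langle\zeta,h\rangle_n .
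$$
We say that $\mathcal F$ has *remainder $w$ at level $j$* if $\mathcal F\subset V+\mathcal G$ for a linear space $V$ of dimension less than $j$ and a class $\mathcal G$ with $\mathrm E\hat w(\mathcal G)^2\le w^2$.

**Lemma 7.** *Let $j\ge1$, and let $\lambda$ be either $(j/M)^{-1/s}$ or $j^{-1/t}$. Then $\mathcal F$ has remainder $w$ at level $j$ in each of the following cases.*

*(a) $p>1$ and $w^2=CR^2M^\beta\lambda^{1-s}$.*

*(b) $p=1$, $\log M\le\sqrt n$ and $w^2=CR^2(\lambda^{1-s}+\lambda\log M)$.*

*(c) $p>1$, $\kappa>0$, $\eta(\beta)>0$, $\gamma\in\{\beta\wedge1,\beta\}$ and $w^2=CR^2M^{\beta-\gamma}K^\gamma j^{-\eta(\gamma)/t}$.*

**Proof.** We choose linear maps $S_m$ on $\mathcal H_m$ with $f-S_mf\in V$, and let $\mathcal G$ consist of the sums $\sum_mS_mf_m$ over the mixed-norm ball. Let $\psi_m(x)\in\mathcal H_m$ represent the functional $f\mapsto S_mf(x)$. Put
$$
v_m(x)=\|\psi_m(x)\|_{\mathcal H_m}^2,\qquad W_m=\Big\|n^{-1/2}\sum_i\zeta_i\psi_m(x_i)\Big\|_{\mathcal H_m}.
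$$
The exponent conjugate to $p$ is $2q$, where $q=1/\beta$. By duality, $\hat w(\mathcal G)=R\,\mathrm E_\zeta\|(W_m)\|_{\ell_{2q}}$. Since $\mathrm E_\zeta W_m^2=\Pi_nv_m$, the equivalence of Gaussian moments gives, for $p>1$,
$$
\hat w(\mathcal G)^2\le CR^2\|(\Pi_nv_m)_m\|_{\ell_q}. \tag{6}
$$

*(a)* For $\lambda=j^{-1/t}$, take $V=V_j$ and $S_m=I-Q_{m,j}$. For $\lambda=(j/M)^{-1/s}$, apply (4) at level $\lceil j/M\rceil$ to each RKHS, and let $V$ be the sum of the $M$ spaces. In both cases
$$
\|S_m\|^2_{\mathcal H_m\to L_2(\Pi)}\le C\lambda,\qquad\sup_xv_m(x)\le C\lambda^{1-s}. \tag{7}
$$
Now (6) gives the claim.

*(b)* Use the same maps, and let $\hat T_m=\Pi_n(\psi_m\otimes\psi_m)$. Gaussian concentration gives
$$
\mathrm E_\zeta\max_mW_m\le C\lambda^{(1-s)/2}+\big(2\log M\,\max_m\|\hat T_m\|_{\rm op}\big)^{1/2}.
$$
Rudelson's inequality (Rudelson, 1999; Rudelson and Vershynin, 2007) states that, for Hilbert space vectors $z_1,\dots,z_n$, independent random signs $\xi_i$ and $\ell\ge\log(en)$,
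$$
\Big(\mathrm E\Big\|\sum_i\xi_iz_i\otimes z_i\Big\|_{\rm op}^\ell\Big)^{1/\ell}\le C\sqrt\ell\,\max_i|z_i|\,\Big\|\sum_iz_i\otimes z_i\Big\|_{\rm op}^{1/2}.
$$
Let $Y=(\mathrm E\|\hat T_m\|_{\rm op}^\ell)^{1/\ell}$. Symmetrization and (7) give $Y\le C\lambda+C(\ell\lambda^{1-s}Y/n)^{1/2}$, so $Y\le C(\lambda+\ell\lambda^{1-s}/n)$. For $\ell=\log(enM)$, the same bound holds for $\mathrm E\max_m\|\hat T_m\|_{\rm op}$. Since $\ell\log M\le Cn$, the claim follows.

*(c)* Let $\lambda=j^{-1/t}$ and $u_i=2^{-i}\lambda$. By (A5), the functions $\sqrt{\mu_{l,m}}\phi_{l,m}$ form an orthonormal basis of $\mathcal H_m$. Split it into band $0$, where $\mu_{l,m}>\lambda$, and bands $i\ge1$, where $u_i<\mu_{l,m}\le2u_i$. Let $S_m$ equal $I-Q_{m,j}$ on band $0$ and $I$ on the other bands.

Then $v_m=\sum_{i\ge0}v_{m,i}$, where $v_{m,i}(x)$ is the sum of $(S_me)(x)^2$ over the basis elements $e$ in band $i$. By (A5) and (A6), each such element has $\|S_me\|^2\le Cu_i$, and $\sup_xv_{m,i}(x)\le Cu_i^{1-s}$. By Lemma 6, band $i$ has at most $CKu_i^{-t}$ elements over all $m$.

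If $\beta\le1$, then $q\ge1$ and
$$
\Big(\sum_m\Pi (v_{m,i}^q)\Big)^{1/q}\le C\big(u_i^{(1-s)(q-1)}Ku_i^{1-t}\big)^{1/q}=CK^\beta u_i^{\eta(\beta)}.
$$
Apply Jensen's inequality in (6) and Minkowski's inequality to the sum over $i$. This gives $\mathrm E\hat w(\mathcal G)^2\le CR^2K^\beta\lambda^{\eta(\beta)}$.

If $\beta>1$, then $t<q<1$, and $\|\cdot\|_{\ell_q}$ is concave on the positive orthant. Hence
$$
\mathrm E\hat w(\mathcal G)^2\le CR^2\Big(\sum_m(\Pi v_m)^q\Big)^{1/q}\le CR^2\Big(\sum_iKu_i^{q-t}\Big)^{1/q}\le CR^2K^\beta\lambda^{\eta(\beta)}.
$$
The remaining case $\gamma=1<\beta$ follows from $\mathcal F\subset\mathcal H_{\ell_2}(RM^{(\beta-1)/2})$. ∎

The next proposition turns remainders into a risk bound. It combines an induction in the manner of Carl (1981) with the offset symmetrization of Liang et al. (2015).

**Proposition 8.** *Let $D\ge1$ and $0<a\le b$. Suppose that, at every level $j=1,2,4,\dots$, the class $\mathcal F$ has remainder*
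$$
C_0Dn^{-1/2}\max\{(j/D)^{-a},(j/D)^{-b}\}.
$$
*Then $\mathrm E\|\hat f-f^*\|_n^2$ and $\mathrm E\|\check f-f^*\|^2$ are at most $CD/n$, where $C$ depends also on $C_0,a,b$.*

**Proof.** We may take $D$ to be a power of two. All sums over $j$ run over powers of two.

*Step 1: covering numbers.* Let $\mathcal G_j$ be the class at level $j$, and put
$$
\delta_j=D(nj)^{-1/2}\max\{(j/D)^{-a/2},(j/D)^{-2b}\},\qquad Z=1+\sum_j\frac{\hat w(\mathcal G_j)}{\sqrt j\,\delta_j}.
$$
The series converges geometrically in $L_2$, so $\mathrm EZ^2\le C$. By Sudakov's inequality, $\mathcal G_j$ is covered by $e^{Cj}$ balls of $\|\cdot\|_n$-radius $Z\delta_j$. Thus $\mathcal F$ is covered by the $Z\delta_j$-neighborhoods of $e^{Cj}$ affine spaces of dimension less than $j$.

Let $\mathcal N_j$ be the covering number of $\mathcal F$ at radius $2Z\delta_j$. Then $\log\mathcal N_1\le C$. Since $\delta_{j/2}\le C\delta_j$, the intersection of one such neighborhood with a ball of radius $2Z\delta_{j/2}$ is covered by $C^j$ balls of radius $2Z\delta_j$. Hence $\log\mathcal N_j\le\log\mathcal N_{j/2}+Cj$, which yields $\log\mathcal N_j\le Cj$.

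*Step 2: chaining.* Let $\mathcal U$ be either $\mathcal F-f^*$ or $\check{\mathcal F}-f^*$, where $\check{\mathcal F}$ is the clipped class. Both satisfy the covering bounds of Step 1. For a constant $C_2>0$ and a finite class of size $\mathcal N$, the exponential moment at $n/C_2^2$ gives
$$
\mathrm E_\zeta\max_u\big(C_2\langle\zeta,u\rangle_n-\tfrac12\|u\|_n^2\big)\le C_2^2\,\frac{\log\mathcal N}n. \tag{8}
$$
If $u'$ is the center nearest to $u$ at level $D$, then $\|u\|_n^2\ge\frac12\|u'\|_n^2-4Z^2\delta_D^2$. Applying (8) to these centers and chaining over the finer levels, we obtain
$$
\mathrm E\sup_{u\in\mathcal U}\big(C_2\langle\zeta,u\rangle_n-\|u\|_n^2\big)\le C\,\mathrm E\Big[\frac Dn+Z^2\delta_D^2+Z\sum_{j\ge D}\delta_j\sqrt{j/n}\Big]\le\frac{CD}n. \tag{9}
$$

*Step 3: the risk.* Put $h=\hat f-f^*$. Convexity of $\mathcal F$ gives $\|h\|_n^2\le\langle\epsilon,h\rangle_n$, so $\|h\|_n^2\le2\langle\epsilon,h\rangle_n-\|h\|_n^2$. A bounded centered variable is dominated in the convex order by a multiple of a Gaussian. Thus (9) gives $\mathrm E\|h\|_n^2\le CD/n$.

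Next let $\mathcal U=\check{\mathcal F}-f^*$, whose members are bounded by $2B$. Write $\|u\|^2-3\|u\|_n^2=2(\Pi-\Pi_n)u^2-(\Pi+\Pi_n)u^2$. Symmetrization with random signs $\xi_i$, followed by contraction, gives
$$
\mathrm E\sup_{\mathcal U}\big(\|u\|^2-3\|u\|_n^2\big)\le2\,\mathrm E\sup_{\mathcal U}\big(2\langle\xi,u^2\rangle_n-\|u\|_n^2\big)\le2\,\mathrm E\sup_{\mathcal U}\big(8B\langle\xi,u\rangle_n-\|u\|_n^2\big).
$$
By convex domination and (9), this is at most $CD/n$. Since $\|\check f-f^*\|_n\le\|h\|_n$, the proof is complete. ∎

**Proof of Theorem 1.** In Lemma 7(a) and (c), the remainder $w_j$ at level $j$ is a multiple of a negative power of $j$. Proposition 8 applies with $D$ determined by $D^2\asymp nw_D^2$. The resulting values of $D/n$ are $\Delta_{\rm loc}$, $\Delta(0)$, $\Delta(\beta\wedge1)$ and $\Delta(\beta)$. This proves (i).

For (ii), Lemma 7(b) with $\lambda=j^{-1/t}$ permits $D=n(\Delta(0)+\Delta_{\log})$. It remains to treat the case $\Delta_{\rm loc}\le\Delta(0)+\Delta_{\log}$. Put $x=nR^2$ and $D=n\Delta_{\rm loc}$. Then
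$$
D=x^{1/2}(M^2/x)^{\frac{1-s}{2(1+s)}}\le2\big(x\log(eM)\big)^{\frac t{2t+1-s}}.
$$
Since $\log M\le x$, this forces $\log(eM)\le C\log(ex)$. The exponent on the right is below $1/2$, so it follows that $M^2/x\le Cx^{-c}$. Therefore $D/M=(x/M^2)^{s/(1+s)}\ge c\log M$. For $\lambda=(D/M)^{-1/s}$ we get $\lambda\log M\le C\lambda^{1-s}$, and Proposition 8 applies with this $D$. ∎

## Appendix B. Proofs of Theorems 2–4 (minimax learning rate)

We use the following form of Fano's method. Suppose $\Phi_1,\dots,\Phi_D$ satisfy $\|\sum_iz_i\Phi_i\|\asymp|z|$. Suppose also that $f_\xi=A\sum_i\xi_i\Phi_i$ is an admissible truth for at least half of all $\xi\in\{\pm1\}^D$, and that $nA^2$ is below a small constant. Then
$$
\inf_{\tilde f}\sup_{f^*}\mathrm E\|\tilde f-f^*\|^2\ge cA^2D. \tag{10}
$$
Indeed, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection gives at least $e^{D/8}/2$ admissible truths at squared distances at least $cA^2D$. Their Kullback–Leibler divergences are at most $CnA^2D$, so Fano's inequality applies for large $D$. For bounded $D$, use the two truths $\pm f_\xi$.

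Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of the $d$-torus, ordered by frequency, so that $|e_i|\le\sqrt2$. If $\Phi_1,\dots,\Phi_D$ are bounded by $2$ and lie in the span of $e_1,\dots,e_N$, then for random signs
$$
P\Big(\Big\|\sum_i\xi_i\Phi_i\Big\|_\infty>C\sqrt{D\log(eN)}\Big)\le\frac1{4N}. \tag{11}
$$
This is the Salem–Zygmund bound. It follows from Hoeffding's inequality on a grid of $CN$ points and Bernstein's inequality for trigonometric polynomials.

**Lemma 9.** *Let $\kappa\le1/2$. For real numbers $1\le r\le D$ and $D/r\le M'\le M$, put*
$$
\bar\mu=\min\{r^{-1/s},\ D^{-1/t},\ (K/(M'r))^{1/t}\}.
$$
*Then*
$$
\mathfrak M\ge c\min\Big\{\frac Dn,\ \frac{R^2M'^\beta r\bar\mu}D,\ \frac1{\log(eM'r)}\Big\}.
$$
*If $M'r=D$, the RKHSs used are mutually orthogonal.*

**Proof.** Put $G=\lfloor D/r\rfloor$ and $J=\lfloor M'/G\rfloor$. At the cost of constants, we may assume that $r$ is an integer, $D=Gr$ and $M'=GJ$.

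*The kernels.* Label the first $D$ basis functions $e_{g,l}$ and the next $DJ$ functions $e_{g,i,l}$, where $g\le G$, $i\le J$ and $l\le r$. Define
$$
\phi_{g,i,l}=\sqrt{1-\kappa}\,e_{g,l}+\sqrt\kappa\,e_{g,i,l},\qquad k_{g,i}(x,x')=\mu\sum_{l\le r}\phi_{g,i,l}(x)\phi_{g,i,l}(x'),
$$
where $\mu=\frac14\min\{r^{-1/s},D^{-1/t},\kappa^{-1}(2DJ)^{-1/t}\}\asymp\bar\mu$. The other $M-GJ$ kernels are zero. If $M'r=D$, then $J=1$ and the RKHSs are orthogonal.

*The assumptions.* We have $|\phi_{g,i,l}|\le2$ and $r\le(4\mu)^{-s}$, which gives (A2), (A3) and (A5). Each $e_{g,i,l}$ occurs in only one RKHS, which gives (A4).

For (A6), let $Q$ project on $e_1,\dots,e_{j-1}$, and let $f$ have unit norm in one RKHS. Then $\|f-Qf\|^2$ is at most $\mu$ for $j\le D$, at most $\kappa\mu$ for $D<j\le2DJ$, and zero afterwards. In each case it is at most $j^{-1/t}$. Since $f-Qf$ involves at most $2r$ basis functions and has squared norm at most $\mu$,
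$$
\|f-Qf\|_\infty\le2\sqrt r\,\|f-Qf\|\le2\|f-Qf\|^{1-s}.
$$
Also $\sum_jj^{1/t}\langle f,e_j\rangle^2\le1$, so $f$ lies in a fixed Sobolev ball of order $d/(2t)$.

*The truths.* The functions $\Phi_{g,l}=J^{-1}\sum_i\phi_{g,i,l}$ are orthogonal, with squared norms in $[1/2,1]$. The mixed norm of $f_\xi=A\sum\xi_{g,l}\Phi_{g,l}$ is at most $(GJ)^{1/p}A\sqrt{r/\mu}/J$. This is at most $R$ if $A^2D\le R^2M'^\beta r\mu/D$.

By (11), at least half of the $f_\xi$ are bounded by $B$ if $A^2D\log(eM'r)$ is small. Choose $A$ as large as these two conditions and the smallness of $nA^2$ allow, and apply (10). ∎

**Proof of Theorem 2.** Let $D=\min\{n\Delta^*,n/\log(en)\}\ge1$. By the definition of $\Delta^*$, we have $D^2\le nR^2\omega$ for each of the values
$$
\omega=M^\beta(D/M)^{1-1/s},\qquad\omega=M^{\beta-\gamma}K^\gamma D^{-\eta(\gamma)/t}\quad(\gamma=0,\ \beta\wedge1,\ \beta).
$$
Put $r_0=D^{s/t}$ and $M_0=D/r_0$. Each of the following choices makes $M'^\beta r\bar\mu$ equal to one of these values.

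| Range | $(r,M')$ | $M'^\beta r\bar\mu$ |
|---|---|---|
| $M\le M_0$ | $(D/M,\ M)$ | $M^\beta(D/M)^{1-1/s}$ |
| $M_0\le M\le KM_0$ | $(r_0,\ M)$ | $M^\beta D^{-\eta(0)/t}$ |
| $M\ge KM_0$, $\beta\le1$ | $(r_0,\ KM_0)$ | $K^\beta D^{-\eta(\beta)/t}$ |
| $KM_0\le M\le KD$, $\beta>1$ | $(KD/M,\ M)$ | $M^{\beta-1}KD^{-\eta(1)/t}$ |
| $M\ge KD$, $\beta>1$ | $(1,\ KD)$ | $K^\beta D^{-\eta(\beta)/t}$ |

Thus the second term in Lemma 9 is at least $D/n$.

If $p=1$ or $\kappa>1/2$, use the table with $K=1$, which changes $\Delta^*$ by at most a constant factor. Then $M'r=D$, so Lemma 9 gives orthogonal RKHSs, and these satisfy (A4) for every $\kappa$.

Otherwise $\beta>0$, and we replace $M'$ by $M'\wedge D^{(2+1/s)/\beta}$. Since $\bar\mu\ge D^{-1/s}$ in every row, the second term remains at least $D/n$. In all cases $\log(eM'r)\le C\log(en)$, and the first claim follows.

For the second claim we may assume $\Delta_{\log}\ge\Delta(0)$. Let $D=\min\{n\Delta_{\log},n/\log(en)\}$. The hypotheses give
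$$
D^{s/t}\le\log M\le CD,\qquad D^2\le nR^2D^{-1/t}\log M.
$$
We may also assume that $D$ is large, since otherwise the first claim suffices. Put $r=\lfloor\min\{\frac12\log M,D\}\rfloor$, $G=\lfloor D/r\rfloor$ and $\mu=D^{-1/t}$, and label the first $Gr$ basis functions $e_{g,l}$.

For each $g$ and each $\xi\in\{\pm1\}^r$, let $\phi=r^{-1/2}\sum_l\xi_le_{g,l}$. Include the rank-one kernel $\mu\phi(x)\phi(x')$ if $\|\phi\|_\infty\le\mu^{-s/2}$. This uses at most $G2^r\le M$ kernels, and the rest are zero. They satisfy (A2)–(A6) with $\kappa=0$, where $Q_{m,j}=0$ for $j\le D$ and $Q_{m,j}=I$ for $j>D$.

Take $f_\xi=A\sum\xi_{g,l}e_{g,l}$ with $A^2=c/n$. By (11), for at least half of all $\xi$, the kernel of every block has been included and $\|f_\xi\|_\infty\le B$. The mixed norm is then at most $GA\sqrt{r/\mu}\le R$. Now (10) gives the lower bound $cD/n$. ∎

**Proof of Theorem 3.** The case $\eta(\beta)>0$ follows from Theorems 1 and 2, because $\Delta^*=\Delta(\beta)$ for large $M$.

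Suppose $\eta(\beta)<0<1-\beta t$, which implies $q=1/\beta>1$. For the lower bound, take
$$
D=\min\{n\Delta_\infty,n/\log(en)\},\qquad (r,M')=(D,\ KD^{t/s-1}).
$$
Then $\bar\mu=D^{-1/s}$ and $M'^\beta r\bar\mu=K^\beta D^{-\eta(\beta)/s}$. Truncate $M'$ as before and apply Lemma 9.

For the upper bound, let $D=\lceil n\Delta_\infty\rceil$ and $T_m=\sum_{l\le D}\mu_{l,m}=\int_0^1(N_m(u)\wedge D)\,du$. Minkowski's inequality, (A3) and Lemma 6 give
$$
\|(T_m)\|_{\ell_q}\le C\int_0^1(u^{-s}\wedge D)^{1-\beta}(Ku^{-t})^\beta\,du\le CK^\beta D^{-\eta(\beta)/s}\le\frac{CD^2}{nR^2}.
$$
Truncate each component of $f\in\mathcal F$ to its first $D$ eigenfunctions. Since $\mu_{D+1,m}\le T_m/D$, Hölder's inequality shows that this moves $f$ by at most $C\sqrt{D/n}$ in $L_2(\Pi)$. As in (6), the truncated class has Gaussian width in $L_2(\Pi)$ at most $CR\|(T_m)\|_{\ell_q}^{1/2}\le CD/\sqrt n$. By Sudakov's inequality, $\mathcal F$ therefore has a $C\sqrt{D/n}$-net of size $e^{CD}$.

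Clip this net and minimize the empirical risk over it. Let $h$ and $h_0$ be the errors of the minimizer and of the element nearest to $f^*$. Then
$$
\|h\|_n^2\le2\|h_0\|_n^2-4\langle\epsilon,h_0\rangle_n+\big(4\langle\epsilon,h\rangle_n-\|h\|_n^2\big).
$$
Now (8) and the symmetrization in Step 3 of Proposition 8 give $\mathrm E\|h\|^2\le CD/n$.

For (ii), take $D=n/\log(en)$, $r=1$ and $M'=D^{2/(\beta-1/t)}\ge D$ in Lemma 9. Then $M'^\beta r\bar\mu\ge M'^{\beta-1/t}=D^2$, and the claim follows. ∎

**Proof of Theorem 4.** The stated rate is $\Delta^*$, and Theorem 1(ii) gives the upper bound. For the lower bound, let $D=n\Delta^*$, $G_0=\lfloor M\wedge D^{1-1/d}\rfloor$ and $r=\lceil D/G_0\rceil$. Then $r\ge G_0^{1/(d-1)}$ and $D^2\asymp nr^{1-2\alpha}$.

By a volume argument, a cap of radius $c_0G_0^{-1/(d-1)}$ contains at most $CM/G_0$ of the points $\pm\theta_m$. Greedy selection gives $G\asymp G_0$ directions with $|\theta_g\pm\theta_{g'}|\ge c_0/r$. Since
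$$
|l\theta_g\pm l'\theta_{g'}|^2=(l-l')^2+ll'|\theta_g\pm\theta_{g'}|^2,
$$
the frequencies $\pm Tl\theta_g$ with $r<l\le2r$ are separated by $cT$.

Take $T$ to be a large constant and let $\Phi_{g,l}(x)=\cos(Tl\,\theta_g\cdot x)$. Then $\|\sum z_{g,l}\Phi_{g,l}\|\asymp|z|$. This is Ingham's inequality: bound the indicator of the cube above and below by smooth bumps, for which the Gram matrices of the exponentials are diagonally dominant.

After multiplication by a smooth cutoff, $\sum_l\xi_{g,l}\cos(Tl\,\cdot)$ has $W^{\alpha,2}$-norm at most $Cr^{\alpha+1/2}$. Hence $f_\xi=A\sum\xi_{g,l}\Phi_{g,l}$ has mixed norm at most $CAGr^{\alpha+1/2}\le CA\sqrt n$. Take $A^2=c/n$ and apply (10). ∎

## Appendix C. Proof of Theorem 5

Let $r=\lceil(nM^{2/p})^{s/(1+s)}\rceil$, $\delta^2=r/n$ and $\mu=\delta^2/(M-1)$. Then $M\le r\le2n^s$, and $\mu\le M^{-1/s}/4$ for large $n$. Define
$$
k_m=\mu\,e_m\otimes e_m\ \ (m<M),\qquad k_M=\tfrac14(2r)^{-1/s}\sum_{j=M}^{M+r-1}e_j\otimes e_j,\qquad f^*=\sqrt\mu\sum_{m<M}e_m .
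$$
The RKHSs are orthogonal, and (A2)–(A6) hold with $t=s$ as in Lemma 9. Also $\|f^*\|=\delta$ and $\|f^*\|_\infty^2\le2Mr/n\to0$.

Since $r\log r=o(n)$, the matrix Chernoff inequality (Tropp, 2012) shows that the empirical Gram matrix of $e_1,\dots,e_{M+r-1}$ has its spectrum in $[1/2,2]$ with probability tending to one. Claim (ii) then follows from Lemma 7(c) and the empirical-norm bound of Proposition 8.

For (i), let $z_j=\langle\epsilon,e_j\rangle_n$ and fix a small $\tau\le1/3$. Given the inputs, $z$ is a Gaussian vector. Hence, with probability tending to one,
$$
\sum_{j<M+r}z_j^2\le C\delta^2,\qquad\sum_{j=M}^{M+r-1}z_j^2\ge c\delta^2,\qquad|\langle\epsilon,f^*\rangle_n|\le\tau\delta^2 .
$$
Suppose that on this event the solution for some radius has error $h=\hat f-f^*$ with $\|h\|\le\tau\delta$. Then at least half of its first $M-1$ components have RKHS norm at least $1/2$. The radius is therefore at least $M^{1/p}/8$.

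Let $v\in\mathcal H_M$ be the positive multiple of $\sum_{j=M}^{M+r-1}z_je_j$ with RKHS norm $M^{1/p}/8$. It is feasible, and $\|v\|^2\asymp r^{-1/s}M^{2/p}\asymp\delta^2$. The optimality condition $\langle\epsilon-h,v-\hat f\rangle_n\le0$ gives
$$
c\delta^2\le\langle\epsilon,v\rangle_n\le\langle\epsilon,f^*\rangle_n+\langle\epsilon,h\rangle_n+\langle h,v-\hat f\rangle_n\le C\tau\delta^2 .
$$
This is impossible for small $\tau$. Hence $\|h\|^2>\tau^2r/n$ for every radius, which is (i). ∎
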